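\documentclass[a4paper,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\bt}{\bar\theta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\begin{frontmatter}
\title{Renewable estimation of the whole expectile regression curve:\\ a cube-root storage law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heterogeneous covariate effects show up in the way expectile regression coefficients change with the expectile level. Existing renewable estimators, however, need the levels to be chosen before the data are discarded. We determine, up to logarithmic factors, the storage needed to recover the full-data (oracle) coefficient curve on a compact interval of levels. The observations are i.i.d., the dimension is fixed, the covariates are bounded with a nonsingular second moment matrix, and the response has finite variance. No error density and no correct linear model are assumed. Given $N$ observations, a current batch of size $n\le N/2$, and $B$ bits of storage with $C\log^2N\le B\le N^{1/3}$, the minimax uniform distance to the oracle curve is $B^{-3/2}(B+n)^{-1/2}$ up to a power of $\log N$. For $b$ equal batches, the storage threshold for oracle equivalence at all levels is therefore $\min(b^{1/3},N^{1/4})$, up to logarithmic factors. The same task for quantile regression needs at least order $\min(b,N^{1/2})$ bits in the worst case. The upper bound is attained by an explicit one-pass estimator. It rests on a bound, uniform over the distributions considered, for the total variation of the derivative of the expectile regression curve.
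\end{abstract}

\begin{keyword}
Streaming data \sep Expectile regression \sep Renewable estimation \sep Storage lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

When data arrive in batches and cannot be kept, an analysis has to work from the current batch and a summary of the earlier ones. Renewable estimation \citep{luo2020} asks for summaries that are small and still reproduce the oracle estimator, the one that would be computed from all the data.

Expectile regression (ER), introduced by \citet{newey1987}, describes a conditional distribution by a curve of coefficient vectors indexed by a level $\tau\in(0,1)$. \citet{cao2026} proposed a renewable ER estimator, ReER, which stores one vector and one matrix. They study its oracle equivalence under a correct linear model, a bounded error density and a large first batch. Subsequent work on online expectiles treats abnormal batches \citep{caowang2026}, varying coefficients \citep{dong2026} and dependent observations \citep{lee2026}.

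Two questions raised by the motivation of \citet{cao2026} remain. The first concerns the levels. Heteroscedasticity is detected by comparing coefficients across levels, and the interesting levels are often known only after the data have been seen. But the ReER summary depends on $\tau$, so $\tau$ must be fixed at the start. How much must be stored to renew the whole curve? The second concerns the choice of ER over quantile regression (QR), which is usually defended by the smoothness of the loss. Does ER have an advantage in streams that no better QR algorithm could remove?

The closest earlier work on whole curves that we know is that of \citet{volgushev2019}. They estimate the QR process from distributed data by fitting a grid of levels and projecting onto splines, and their conditions on the grid depend on the assumed smoothness of the curve. A different route is to sketch the data at every parameter value. For sums of hinge functions in dimension $d$, the optimal worst-case size at accuracy $\varepsilon$ is about $\varepsilon^{-2d/(d+3)}$ \citep{li2022}; see also \citet{andoni2020}. At the statistical accuracy $\varepsilon=N^{-1/2}$ this is $N^{d/(d+3)}$, which approaches the size of the data as $d$ grows. Neither result determines the storage needed in the renewable setting.

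We answer both questions for i.i.d.\ streams in fixed dimension, with bounded nondegenerate covariates, finite response variance, and levels in a compact subinterval of $(0,1)$. Let $N$ be the total sample size and $n_b$ the size of the current batch, and put
\begin{equation}\label{eq:s}
s_*=\min\{(N/n_b)^{1/3},\,N^{1/4}\}.
\end{equation}
For $b$ equal batches, $N/n_b=b$. The contributions are as follows.

First, we construct a \underline{Re}newable estimator of the \underline{E}xpectile \underline{C}urve, \textbf{ReEC}. As $s_*\to\infty$, it is within $o_p(N^{-1/2})$ of the oracle at all levels simultaneously while storing $O(s_*\log^2s_*)$ numbers. The model may be misspecified, the response may be discrete, and the first batch may be a single observation.

Second, we show that $O(s_*)$ bits cannot give this guarantee uniformly over distributions, even for correct models with bounded densities. For QR the corresponding lower bound is $\min\{N/n_b,N^{1/2}\}$. For example, with $b$ equal batches of size $b$, about $b^{1/3}$ bits suffice for ER, up to logarithmic factors, whereas QR needs more than order $b$.

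Third, we prove that the derivative of the ER curve has uniformly bounded total variation. This takes the place of a smoothness assumption, and it is the reason why the exponents in \eqref{eq:s} do not depend on the dimension.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Section~\ref{sub:model} fixes the notation and Section~\ref{sub:reec} defines ReEC. Section~\ref{sub:remarks} relates it to earlier methods, and Section~\ref{sub:cost} gives its cost.

\subsection{Model and Notations}\label{sub:model}

Observations $z_i=(x_i,y_i)\in\R^p\times\R$ with common law $P$ arrive in batches $\D_1,\D_2,\dots$ of arbitrary deterministic sizes $n_1,n_2,\dots$. We write $N=n_1+\dots+n_b$. For a function $f$ of one observation, $Pf$ is its expectation and $P_Sf$ is its average over an index set $S$. We abbreviate $P_{\{1,\dots,N\}}$ to $P_N$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

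The expectile loss is $\rho_\tau(r)=\frac12r^2|\tau-I(r<0)|$. We index levels by $\theta=2\tau-1$, restricted to $\Theta=[-\bt,\bt]$ for a fixed $\bt\in(0,1)$. The score is
\[
\psi_\theta(z,\beta)=-2\nabla_\beta\,\rho_\tau(y-x^\top\beta)=x\{(y-x^\top\beta)+\theta|y-x^\top\beta|\},
\]
and $\psi_\theta(\beta)$ denotes this function of $z$. The population curve $\beta_\theta$ and the oracle curve $\hb_\theta$ are defined by
\[
P\psi_\theta(\beta_\theta)=0,\qquad P_N\psi_\theta(\hb_\theta)=0 .
\]
We set $\hb_\theta=0$ if $P_Nxx^\top$ is singular. If the linear expectile model holds at level $\theta$, then $\beta_\theta$ is its coefficient. Otherwise it gives the best linear predictor under the expectile loss. An estimator $\tb$ of the curve is judged by
\[
\dist(\tb,\hb)=\sup_{\theta\in\Theta}\|\tb_\theta-\hb_\theta\|.
\]

\subsection{ReEC: Renewable estimation of the Expectile Curve}\label{sub:reec}

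The method accumulates scores at a few levels, interpolates between them, and uses the current batch to estimate the interpolation error. It has two parameters, a power of two $K$ and an integer $J\ge2$. It also uses a lower bound $\lambda$ for the smallest eigenvalue of $Pxx^\top$. Put $\kappa=(1-\bt)\lambda$, and let $G$ be the grid that divides $\Theta$ into $K^2$ equal parts.

Regardless of the batches, the stream is divided into \emph{epochs}
\[
E_1=\{1,\dots,2K\},\qquad E_\ell=\{2^{\ell-1}K+1,\dots,2^\ell K\}\quad(\ell\ge2).
\]
For an unfinished epoch, $E_\ell$ means the part observed so far. The latest $K$ observations are kept in a \emph{buffer}.

Each epoch has a \emph{frame}. This is a partition of $\Theta$ into at most $2K$ intervals with knots in $G$, together with an anchor $a^\ell_t\in\R^p$ at each knot $t$. For $\theta=(1-u)s+ut$ in an interval $[s,t]$ of frame $\ell$, define
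\begin{equation}\label{eq:g}
g^\ell_\theta=(1-u)\psi_s(a^\ell_s)+u\,\psi_t(a^\ell_t).
\end{equation}
The summary of epoch $\ell$ consists of its frame and the sums $\sum_{i\in E_\ell}\psi_t(z_i,a_t^\ell)$ at the knots. It determines $P_{E_\ell}g^\ell_\theta$ for every $\theta\in\Theta$.

Given a set $\mathcal R$ of epochs and a working sample $S$ of raw observations, consider the equation
\begin{equation}\label{eq:est}
P_S\psi_\theta(\beta)+\sum_{\ell\in\mathcal R}w_\ell\,(P_{E_\ell}-P_S)g^\ell_\theta=0,\qquad w_\ell=\frac{|E_\ell|}{\sum_{k\in\mathcal R}|E_k|}.
\end{equation}
This is the first-order condition for the expectile loss of $S$ plus a linear function of $\beta$. Call $S$ \emph{regular} if the smallest eigenvalue of $P_Sxx^\top$ is at least $\lambda/2$. In that case \eqref{eq:est} has a unique solution. Otherwise we take the solution to be $0$.

\medskip
\noindent\textbf{Algorithm 1 (ReEC).}
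\begin{enumerate}[label=\textbf{\arabic*.}]
\item \textbf{Pilot.} At time $K$, solve $P_S\psi_\theta(\beta)=0$ with $S$ the buffer, with the same convention if $S$ is not regular. At the end of epoch $\ell-1\ge1$, solve \eqref{eq:est} with $\mathcal R=\{\ell-1\}$ and $S$ the buffer. Project the solutions onto the ball of radius $2/\kappa$ about the origin. This gives $a^1_\theta$ in the first case and $a^\ell_\theta$ in the second, for $\theta\in G$.

\item \textbf{Frame.} Give an interval $I=[s,t]$ with endpoints in $G$ the priority
\[
\hat v(I)=\max_{\theta=(1-u)s+ut\,\in\, G\cap I}\Big\{P_{\rm buffer}\big\|\psi_\theta(a^\ell_\theta)-(1-u)\psi_s(a^\ell_s)-u\psi_t(a^\ell_t)\big\|^2\Big\}^{1/2}.
\]
Start from $K$ equal intervals. Bisect an interval of largest priority $K$ times, stopping early if all priorities are zero. The resulting partition, with the pilot values at its knots, is frame $\ell$.

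\item \textbf{Update.} Add each observation of $E_\ell$ to the sums of frame $\ell$. The first $K$ observations are added from the buffer at time $K$. Retain only the $J$ most recent nonempty epochs.

\item \textbf{Output.} After processing $\D_b$, let $\mathcal R$ be the retained epochs and let $S$ be the last $m=\max(n_b,K)$ observations. For any $\theta\in\Theta$, report the solution $\tb_\theta$ of \eqref{eq:est}.
\end{enumerate}

An interval between adjacent grid points has priority zero, so Step 2 never leaves $G$. The sample $S$ in Step 4 is either the current batch or the buffer.

\subsection{Some remarks}\label{sub:remarks}

Correcting a small-sample loss by a large-sample gradient is the device of \citet{shamir2014} and \citet{jordan2019}. Epochs of growing length were used for one-pass estimation by \citet{frostig2015} and \citet{chen2019}. Adaptive bisection goes back to \citet{birman1967}. What is specific to \eqref{eq:est} is that the correction is interpolated across levels, along a curve that need not be smooth.

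ReEC differs from running ReER on a grid of levels in two ways. It stores no Hessian, because curvature is read from the working sample. This is why no error density is needed. It also uses the current batch at the level actually requested. That use is essential: by Theorem~\ref{T3} with $n=0$, a method that reports the curve from its summary alone needs more than order $N^{1/4}$ bits for uniform oracle equivalence, however few batches there are.

\subsection{Computation complexity}\label{sub:cost}

The buffer holds $K(p+1)$ numbers, and each frame has at most $2K+1$ knots. The storage is therefore $O(pKJ)$ numbers. An update costs $O(pK)$ operations per observation. A new frame is built only when the sample size doubles. It involves $K^2+1$ fits to the buffer, which can be recomputed when needed instead of being stored. Reporting one level requires one strongly convex fit to $m$ observations.

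\section{Large Sample Properties}\label{sec:theory}

Fix $p$, $\lambda\in(0,1/p]$ and $\bt\in(0,1)$. The positive constants $c$, $C$ and $K_0$ depend only on these three quantities, and $c$ and $C$ may change from line to line. We use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The observations are i.i.d.\ with law $P$.
\item $\|x\|\le1$ almost surely, and the smallest eigenvalue of $Pxx^\top$ is at least $\lambda$.
\item $Py^2\le1$.
\end{enumerate}
The bounds $1$ only fix the units. Let $\cP$ be the class of laws satisfying (C2) and (C3).

The first result is deterministic. For $I=[s,t]\subset\Theta$ and $\theta=(1-u)s+ut\in I$, the interpolation error of the score along the population curve is
\begin{equation}\label{eq:e}
e_{I,\theta}=\psi_\theta(\beta_\theta)-(1-u)\psi_s(\beta_s)-u\,\psi_t(\beta_t).
\end{equation}

\begin{theorem}[Bounded turn of the expectile curve]\label{T1}
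Assume (C2) and $P|y|\le1$, and put $V=50\kappa^{-3}(1+4/\kappa)^p$.
\begin{enumerate}[label=(\alph*)]
\item For any $t_0<\dots<t_k$ in $\Theta$, the slopes $v_i=(\beta_{t_i}-\beta_{t_{i-1}})/(t_i-t_{i-1})$ satisfy $\sum_{i=1}^{k-1}\|v_{i+1}-v_i\|\le V$.
\item For any $z=(x,y)$ with $\|x\|\le1$, and any finite family of intervals $I\subset\Theta$ with disjoint interiors,
\[
\sum_I|I|^{-1}\sup_{\theta\in I}\|e_{I,\theta}(z)\|\le4V .
\]
\end{enumerate}
\end{theorem}

The curve can have a corner whenever the fitted hyperplane crosses an atom of $P$. Since no model is assumed, fitted values need not be monotone in the level, so one cannot argue that each point is crossed only once. The bound is nevertheless independent of the number of atoms.

\begin{theorem}[Distance to the oracle curve]\label{T2}
Assume (C1)--(C3). Let $K\ge K_0$ be a power of two and let $J\ge2$. For every batch schedule and every $b$ with $N\ge K$, ReEC satisfies
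\[
\E\min\{1,\dist(\tb,\hb)\}\le C\log K\left\{\frac1{\sqrt{K^3m}}+\frac1{\sqrt{Nm}}+\frac{\log N}{N}\right\}+\frac{C}{\sqrt{2^JN}},\qquad m=\max(n_b,K).
\]
\end{theorem}

A \emph{$B$-bit renewable procedure} carries a string of $B$ bits from each batch to the next. Its output after batch $b$ is a function of the string it received and of $\D_b$. It may know the batch schedule, use a random seed that is not charged to storage, and perform unlimited computation. The lower bounds hold for a wider class, in which the string is computed from all past observations at once.

\begin{theorem}[Storage lower bounds]\label{T3}
Let $0\le n\le N/2$ and $1\le B\le cN$. Let $\tb$ be any function of a random seed, the last $n$ observations, and $B$ bits computed from the seed and the first $N-n$ observations. The observations are i.i.d.
\begin{enumerate}[label=(\alph*)]
\item There is $P\in\cP$ under which, with probability at least $1/2$,
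\[
\dist(\tb,\hb)\ge\frac{c}{\sqrt{B^3(B+n)}} .
\]
Under $P$ the linear expectile model holds at every level, and the conditional density of $y$ is at most $9/4$.
\item Let $\hb^{\rm Q}_\theta$ be a full-data regression quantile at level $(1+\theta)/2$. There is $P\in\cP$ under which, with probability at least $1/2$,
\[
\dist(\tb,\hb^{\rm Q})\ge\frac{c}{\sqrt{B(B+n)}} .
\]
Under $P$ the linear quantile model holds at every level, and the conditional density of $y$ lies between $1/2$ and $3/2$ on its support $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal distance for given storage]\label{T4}
For any batch schedule with $n_b\le N/2$, and any $B$ with $C\log^2N\le B\le N^{1/3}$,
\[
\frac{c}{\sqrt{B^3(B+n_b)}}\le\inf_{\tb}\ \sup_{P\in\cP}\ \E\min\{1,\dist(\tb,\hb)\}\le\frac{C\log^5N}{\sqrt{B^3(B+n_b)}},
\]
where the observations are i.i.d.\ and the infimum is over $B$-bit renewable procedures.
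\end{theorem}

Call a sequence of procedures \emph{uniformly oracle equivalent} if $\sqrt N\dist(\tb,\hb)\to0$ in probability, uniformly over $P\in\cP$.

\begin{corollary}[Cube-root law]\label{cor}
Assume (C1), and consider a sequence of batch schedules along which $s_*$ in \eqref{eq:s} tends to infinity.
\begin{enumerate}[label=(\alph*)]
\item ReEC with $s_*\log s_*\le K<2s_*\log s_*$ and $J=\lceil\log s_*\rceil$ is uniformly oracle equivalent. It stores $O(p\,s_*\log^2s_*)$ numbers.
\item A uniformly oracle equivalent $B$-bit renewable procedure must have $B/s_*\to\infty$.
\item The same property for QR, even when required only over the laws described in Theorem~\ref{T3}(b), forces $B/\min\{N/n_b,N^{1/2}\}\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
Under Corollary~\ref{cor}(a), any weak limit of the process $\sqrt N(\hb_\theta-\beta_\theta)$ in the supremum norm is also the limit of $\sqrt N(\tb_\theta-\beta_\theta)$, whether or not it is Gaussian. The two estimators also agree to $o_p(N^{-1/2})$ at levels chosen from the data.
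\end{remark}

\section{Conclusion and Discussion}\label{sec:discussion}

Under (C1)--(C3), the storage needed to renew the whole ER curve over $b$ equal batches grows like $b^{1/3}$ until it reaches $N^{1/4}$, up to logarithmic factors. No QR procedure can match these exponents in the worst case. The extra derivative of the expectile loss thus reduces the amount of information that has to be kept.

The results have several limits. The dimension is fixed, and the constant $V$ grows at least exponentially with it. The levels stay away from $0$ and $1$, and the batches share one distribution. The lower bounds are worst-case statements over densities with no prescribed smoothness, so smoother classes may need less storage. We have not determined the exact logarithmic factors, and we report no numerical experiments. For one level fixed in advance, ReER remains the cheaper method.

\appendix
\section{Technical Proofs}

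The function $r\mapsto r+\theta|r|$ has slopes between $1-\bt$ and $2$. Hence $\psi_\theta(z,\cdot)$ is $2$-Lipschitz, and $-P\psi_\theta(\cdot)$ is strongly monotone with modulus $\kappa\le1$. Comparing $\beta_\theta$ with $0$, and then with $\beta_{\theta'}$, gives
\[
\|\beta_\theta\|\le2/\kappa,\qquad\|\beta_\theta-\beta_{\theta'}\|\le L|\theta-\theta'|,\qquad L:=5/\kappa^2 .
\]
In the same way, if $S$ is regular and $P_S\psi_\theta(\beta')+d=0$ for some vector $d$, then
\begin{equation}\label{eq:mono}
\|\beta'-\beta\|\le\frac2\kappa\,\|P_S\psi_\theta(\beta)+d\|\qquad\text{for every }\beta.
\end{equation}
By Hoeffding's inequality, a deterministic index set $S$ fails to be regular with probability at most $Ce^{-c|S|}$.

\subsection{Technical proofs of Theorem~\ref{T1}}

The theorem is a quantitative relative of the finite-dimensional inverse and implicit function theorems for delta-convex maps of \citet{vesely1989}. The idea of sorting points by the gradient of a convex control function, used in Step 3, comes from that theory. The proof below is self-contained.

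\emph{Step 1: smoothing.} For $0<\eta\le1$, let $h(r)=(r^2+\eta^2)^{1/2}$. With $r=y-x^\top\beta$, put
\[
A(\beta)=P\{xh(r)\},\qquad F(\theta,\beta)=P(xr)+\theta A(\beta).
\]
All derivatives of $h$ of positive order are bounded and $|h'|\le1$. So $F$ is smooth, $A$ is $1$-Lipschitz, and
\[
-\partial_\beta F=P[\{1+\theta h'(r)\}xx^\top]
\]
is symmetric with eigenvalues at least $\kappa$. Thus $F(\theta,\cdot)$ has a unique zero $\gamma_\theta$, which is smooth in $\theta$. Write $r_\theta=y-x^\top\gamma_\theta$ and $W_\theta=-\partial_\beta F(\theta,\gamma_\theta)$. Strong monotonicity gives $\|\gamma_\theta\|\le3/\kappa$ and $\|\gamma_\theta-\beta_\theta\|\le\eta/\kappa$. Since $W_\theta\gamma'_\theta=A(\gamma_\theta)$ and $\|A(\gamma_\theta)\|\le5/\kappa$, we have $\|\gamma_\theta'\|\le L$.

\emph{Step 2: a two-point inequality.} For $s\ne t$, let $v=(\gamma_t-\gamma_s)/(t-s)$ and
\[
R_{s,t}=h(r_t)-h(r_s)-h'(r_s)(r_t-r_s)\ge0 .
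\]
The identity $F(t,\gamma_t)=F(s,\gamma_s)$ reads $W_s(\gamma_t-\gamma_s)=sP(xR_{s,t})+(t-s)A(\gamma_t)$. Divide by $t-s$ and subtract $W_s\gamma_s'=A(\gamma_s)$. This gives
\[
\kappa\|v-\gamma'_s\|\le\frac{PR_{s,t}}{|t-s|}+L|t-s|.
\]
Add the same inequality with $s$ and $t$ exchanged, and note that $R_{s,t}+R_{t,s}=\{h'(r_t)-h'(r_s)\}(r_t-r_s)$. With $\alpha_\theta=-P\{xh'(r_\theta)\}$, we obtain for $s<t$
\begin{equation}\label{eq:two}
\kappa\big(\|v-\gamma'_s\|+\|v-\gamma'_t\|\big)\le(\alpha_t-\alpha_s)^\top v+2L(t-s).
\end{equation}

\emph{Step 3: sorting the levels.} The vector $\alpha_\theta$ lies in the unit ball, which is covered by at most $(1+4/\kappa)^p$ closed balls of radius $\kappa/2$. Fix one of them, with centre $\bar\alpha$. Let $T$ be the closed set of levels $\theta$ for which $\alpha_\theta$ lies in this ball.

Take $t_0<\dots<t_k$ in $T$. Let $v_i$ be the slope of $\gamma$ on $[t_{i-1},t_i]$, and put
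\[
X=\sum_{i=1}^k\big(\|v_i-\gamma'_{t_{i-1}}\|+\|v_i-\gamma'_{t_i}\|\big),\qquad d_i=\alpha_{t_i}-\bar\alpha .
\]
Then $\sum_i\|v_{i+1}-v_i\|\le X$ and $\|d_i\|\le\kappa/2$. Summing \eqref{eq:two} and using summation by parts,
\[
\kappa X\le d_k^\top v_k-d_0^\top v_1-\sum_{i=1}^{k-1}d_i^\top(v_{i+1}-v_i)+4L\le\kappa L+\frac\kappa2X+4L .
\]
Consequently
\begin{equation}\label{eq:var}
\sum_{i=1}^k\|\gamma'_{t_i}-\gamma'_{t_{i-1}}\|\le X\le10L/\kappa=50\kappa^{-3}.
\end{equation}

Now divide $\Theta$ into closed intervals on each of which $\gamma''$ oscillates by at most $\epsilon$. For such an interval $I$ that meets $T$, let $s$ and $t$ be the least and greatest points of $T\cap I$. Then
\[
\int_{T\cap I}\|\gamma''\|\le\int_s^t\|\gamma''\|\le\|\gamma'_t-\gamma'_s\|+2\epsilon|I|.
\]
Sum over $I$, apply \eqref{eq:var}, and let $\epsilon\to0$. This gives $\int_T\|\gamma''\|\le50\kappa^{-3}$. Summing over the balls yields
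\begin{equation}\label{eq:turn}
\int_\Theta\|\gamma''\|\le V\qquad\text{for every }\eta\in(0,1].
\end{equation}

\emph{Step 4: conclusion.} If $v$ is the slope of $\gamma$ on $[s,t]$, Taylor's formula with integral remainder gives $\|v-\gamma_s'\|+\|v-\gamma_t'\|\le\int_s^t\|\gamma''\|$. Thus (a) holds for $\gamma$ by \eqref{eq:turn}. It follows for $\beta$ on letting $\eta\to0$.

For (b), fix $z$ and put $H_\theta=h(r_\theta)$. Then $|H'|\le L$, and $H''=h''(r)r'^2+h'(r)r''\ge-\|\gamma''\|$. Hence $\int|H''|\le2L+2V$. The function $\phi_\theta=r_\theta+\theta H_\theta$ satisfies $\phi''=r''+2H'+\theta H''$, so
\[
\int_\Theta|\phi''|\le3V+6L\le4V.
\]
On an interval $I$, the function $\phi$ differs from its chord by at most $|I|\int_I|\phi''|$. Finally, $x\phi_\theta\to\psi_\theta(z,\beta_\theta)$ uniformly in $\theta$ as $\eta\to0$. This proves (b).\hfill$\square$

\subsection{Two lemmas and their proofs}

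Write $\|\xi\|_2=(\E\xi^2)^{1/2}$ for a random variable $\xi$, and put $\varsigma=K^{-3/2}(\log K)^{1/2}$.

Since $\psi_\theta(\beta)$ is affine in $\theta$, definition \eqref{eq:e} can be written as
\begin{equation}\label{eq:id1}
e_{I,\theta}=(1-u)\{\psi_s(\beta_\theta)-\psi_s(\beta_s)\}+u\{\psi_t(\beta_\theta)-\psi_t(\beta_t)\}.
\end{equation}
In particular, $\|e_{I,\theta}(z)\|\le2L|I|$. If $I'=[s',t']\subset I$ and $\theta=(1-u')s'+u't'\in I'$, then also
\begin{equation}\label{eq:id2}
e_{I,\theta}=e_{I',\theta}+(1-u')e_{I,s'}+u'e_{I,t'} .
\end{equation}

Let $\mathcal I$ consist of the $K$ equal intervals and all their descendants under bisection that have endpoints in $G$. Let $\mathcal E=\{e_{I,\theta}:I\in\mathcal I,\ \theta\in G\cap I\}$. This is a deterministic family of at most $4K^3$ functions, each bounded by $C/K$. Put $\sigma(e)=(P\|e\|^2)^{1/2}$, and define
\begin{align*}
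D_S&=\|(P_S-P)xx^\top\|+\sup_\beta\big\|(P_S-P)\{\sgn(y-x^\top\beta)xx^\top\}\big\|,\\
U_S&=\sup_{\theta\in\Theta}\|P_S\psi_\theta(\beta_\theta)\|,\\
Y_S&=\max_{e\in\mathcal E}\frac{\|(P_S-P)e\|}{\sigma(e)+\varsigma},\qquad
Z_S=\max_{e\in\mathcal E}\big\{\sigma(e)-2(P_S\|e\|^2)^{1/2}\big\}_+ .
\end{align*}
Integrating along the segment from $\beta$ to $\beta'$ shows that
\begin{equation}\label{eq:lip}
\big\|(P_S-P)\{\psi_\theta(\beta)-\psi_\theta(\beta')\}\big\|\le D_S\|\beta-\beta'\|\qquad\text{for all }\theta,\beta,\beta' .
\end{equation}

\begin{lemma}\label{L1}
Assume (C1)--(C3), and let $S$ be a deterministic index set of size $n\ge1$. Then
\[
\|D_S\|_2+\|U_S\|_2\le\frac{C}{\sqrt n},\qquad\|Y_S\|_2\le C\sqrt{\log K}\Big(\frac1{\sqrt n}+\frac{\sqrt K}{n}\Big).
\]
If $n=K$, then $\|Z_S\|_2\le C\varsigma$.
\end{lemma}

\emph{Proof.} For a uniformly bounded VC-subgraph class, the supremum of $|P_S-P|$ has $L^2$ norm at most a constant times $n^{-1/2}$, where the constant depends only on the bound and the VC index \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}. Each matrix entry in $D_S$ ranges over such a class, with index bounded in terms of $p$. This bounds $D_S$. By \eqref{eq:lip} with $\beta'=0$,
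\[
U_S\le\|(P_S-P)xy\|+\big\|(P_S-P)x|y|\big\|+2D_S/\kappa,
\]
and the bound for $U_S$ follows from (C3).

Each coordinate of $e/\{\sigma(e)+\varsigma\}$ has variance at most $1$ and is bounded by $C(K/\log K)^{1/2}$. Bernstein's inequality and a union bound over at most $4pK^3$ coordinates give the bound for $Y_S$.

If $Z_S>t>0$, then some $e\in\mathcal E$ has $\sigma(e)>t$ and $P_S\|e\|^2<\sigma(e)^2/4$. Since $0\le\|e\|^2\le CK^{-2}$, the multiplicative Chernoff bound gives $\Pr(Z_S>t)\le4K^3\exp(-cK^3t^2)$ when $n=K$. Integrating this tail proves the last claim.\hfill$\square$

\medskip
For frame $\ell$, let $\delta_\ell=\max_{\theta\in G}\|a^\ell_\theta-\beta_\theta\|$. Let $\sigma_\ell$ be the largest value of $\sigma(e_{I,\theta})$ over the intervals $I$ of that frame and $\theta\in G\cap I$. On an interval $I=[s,t]$ of the frame,
\[
\psi_\theta(\beta_\theta)-g^\ell_\theta=e_{I,\theta}+(1-u)\{\psi_s(\beta_s)-\psi_s(a_s^\ell)\}+u\{\psi_t(\beta_t)-\psi_t(a_t^\ell)\}.
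\]
This gives two bounds that hold for every realization of the data, every $S$ and every $\theta\in\Theta$:
\begin{align}
\big\|(P_S-P)\{\psi_\theta(\beta_\theta)-g^\ell_\theta\}\big\|&\le D_S(\delta_\ell+C/K),\label{eq:crude}\\
\big\|(P_S-P)\{\psi_\theta(\beta_\theta)-g^\ell_\theta\}\big\|&\le D_S(\delta_\ell+C/K^2)+Y_S(\sigma_\ell+\varsigma).\label{eq:fine}
\end{align}
The first follows from \eqref{eq:id1} and \eqref{eq:lip}. For the second, apply \eqref{eq:id2} with $I'$ the cell of $G$ that contains $\theta$. Then bound the term $e_{I',\theta}$ by \eqref{eq:id1} and \eqref{eq:lip}, and the other two terms by $Y_S$.

\begin{lemma}\label{L2}
Assume (C1)--(C3) and $K\ge K_0$. Put $\nu_\ell=2^\ell K$. For every $\ell\ge1$,
\[
\|\delta_\ell\|_2+\|\sigma_\ell\|_2\le C\big(\varsigma+\nu_\ell^{-1/2}\big).
\]
\end{lemma}

\emph{Proof.} Projection onto the ball of radius $2/\kappa$ does not increase the distance to $\beta_\theta$, and it ensures that $\delta_\ell\le4/\kappa$. By \eqref{eq:mono} and Lemma~\ref{L1}, $\|\delta_1\|_2\le CK^{-1/2}$.

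Let $S$ be the buffer at the end of epoch $\ell$. At $\beta=\beta_\theta$, the left side of the pilot equation equals
\[
P_{E_\ell}\psi_\theta(\beta_\theta)+(P_S-P_{E_\ell})\{\psi_\theta(\beta_\theta)-g_\theta^\ell\}.
\]
By \eqref{eq:mono} and \eqref{eq:crude},
\[
\delta_{\ell+1}\le C\big\{U_{E_\ell}+(D_S+D_{E_\ell})(\delta_\ell+K^{-1})+I(S\text{ is not regular})\big\}.
\]
For $\ell=1$, the bound $\delta_1\le4/\kappa$ gives $\|\delta_2\|_2\le CK^{-1/2}$. For $\ell\ge2$, the variable $\delta_\ell$ is independent of the observations in $E_\ell$, and $S\subset E_\ell$. Hence
\[
\|\delta_{\ell+1}\|_2\le C\nu_\ell^{-1/2}+CK^{-3/2}+CK^{-1/2}\|\delta_\ell\|_2 .
\]
Choose $K_0$ so that the last coefficient is at most $1/2$. Since $1/2<2^{-1/2}$, induction gives $\|\delta_\ell\|_2\le C(\nu_\ell^{-1/2}+K^{-3/2})$.

Now let $S$ be the buffer used to build frame $\ell$, and put $v(I)=\max_{\theta\in G\cap I}(P_S\|e_{I,\theta}\|^2)^{1/2}$. Then $|\hat v(I)-v(I)|\le4\delta_\ell$. The intervals of $\mathcal I$ at depth $k$ have disjoint interiors and length at most $2^{1-k}/K$. Applying Theorem~\ref{T1}(b) at each depth gives, for every $z$ with $\|x\|\le1$,
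\[
\sum_{I\in\mathcal I}\sup_{\theta\in I}\|e_{I,\theta}(z)\|^2\le\sum_{k\ge0}\big(4V\,2^{1-k}/K\big)^2\le CK^{-2}.
\]
Therefore $\sum_{I\in\mathcal I}v(I)^2\le CK^{-2}$.

If the bisection stops early, every final interval has $v(I)\le4\delta_\ell$. Otherwise $K$ distinct intervals are bisected, and one of them has $v(I)\le CK^{-3/2}$. That interval had the largest priority when it was chosen, so every interval present at that moment had $v\le CK^{-3/2}+8\delta_\ell$. By \eqref{eq:id2}, $v(I')\le2v(I)$ whenever $I'\subset I$. In both cases, every final interval has $v(I)\le CK^{-3/2}+16\delta_\ell$.

It follows that $\sigma_\ell\le Z_S+CK^{-3/2}+32\delta_\ell$, and Lemma~\ref{L1} completes the proof.\hfill$\square$

\subsection{Technical proofs of Theorem~\ref{T2}}

Let $S$ be the last $m$ observations. The probability that $S$ or the full sample is not regular is at most $Ce^{-cm}\le C(K^3m)^{-1/2}$. We may therefore work on the event that both are regular. There \eqref{eq:mono} gives
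\[
\sup_\theta\|\hb_\theta-\beta_\theta\|\le\Delta:=2U_{\{1,\dots,N\}}/\kappa,\qquad\|\Delta\|_2\le CN^{-1/2}.
\]
Let $O$ be the set of observations in discarded epochs. Then $|O|\le2^{1-J}N\le N/2$. Since $P_N\psi_\theta(\hb_\theta)=0$, the left side of \eqref{eq:est} at $\beta=\hb_\theta$ equals
\begin{equation}\label{eq:resid}
-\frac{1}{N-|O|}\sum_{i\in O}\psi_\theta(z_i,\hb_\theta)+\sum_{\ell\in\mathcal R}w_\ell(P_S-P_{E_\ell})\{\psi_\theta(\hb_\theta)-g^\ell_\theta\}.
\end{equation}
By \eqref{eq:mono}, it suffices to bound the expected supremum of the norm of \eqref{eq:resid}.

The first term vanishes if $O$ is empty. Otherwise its norm is at most $2|O|N^{-1}(U_O+2\Delta)$, which has expectation at most $C(2^JN)^{-1/2}$.

For $Q=S$ or $Q=E_\ell$, \eqref{eq:lip} and \eqref{eq:fine} give
\[
\sup_\theta\big\|(P_Q-P)\{\psi_\theta(\hb_\theta)-g_\theta^\ell\}\big\|\le D_Q(\Delta+\delta_\ell+CK^{-2})+Y_Q(\sigma_\ell+\varsigma).
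\]
Every nonempty epoch has $|E_\ell|\le\nu_\ell\le2N$. By the Cauchy--Schwarz inequality and Lemma~\ref{L2}, the right side has expectation at most
\[
C\big(\|D_Q\|_2+\|Y_Q\|_2\big)\big(\varsigma+\nu_\ell^{-1/2}\big).
\]
This step does not require the frame to be independent of $Q$. Using $w_\ell\le2|E_\ell|/N$, $m\ge K$ and Lemma~\ref{L1}, the second term of \eqref{eq:resid} contributes at most
\begin{align*}
&C\sqrt{\log K}\sum_{\ell:\,\nu_\ell\le2N}\Big(\frac{\nu_\ell}{N\sqrt m}+\frac{\sqrt{\nu_\ell}}{N}\Big)\big(\varsigma+\nu_\ell^{-1/2}\big)\\
&\qquad\le C\sqrt{\log K}\Big(\frac{\varsigma}{\sqrt m}+\frac{\varsigma}{\sqrt N}+\frac1{\sqrt{Nm}}+\frac{\log N}{N}\Big).
\end{align*}
Since $m\le N$ and $\varsigma\sqrt{\log K}=K^{-3/2}\log K$, the theorem follows.\hfill$\square$

\subsection{Technical proofs of Theorem~\ref{T3}}

In this proof $K=\max(B,5)$. By taking $c$ small in the hypothesis $1\le B\le cN$, we may assume that $N/K$ exceeds any given constant. Call the first $N-n$ observations \emph{old} and the others \emph{new}.

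\emph{Step 1: a family of laws.} Divide the interval $\Lambda=[\frac12+\frac{\bt}{16},\frac12+\frac{\bt}8]$ into $K$ equal cells, and let $q\in[\frac14,\frac34]^K$. Draw $x$ uniformly from the $p$ standard basis vectors. This divides the observations into $p$ groups. Independently, draw $\xi$ uniformly from $[0,1]$.

If the observation is in group 1 and $\xi$ is in cell $j$, toss a coin with success probability $q_j$. Let $y$ be uniform on the left third of the cell after a success, and on the right third after a failure. In all other cases put $y=\xi$. For part (b), use halves in place of thirds.

These laws belong to $\cP$ and have the stated densities. The design is saturated, so the linear models hold at every level.

Give the $q_j$ independent uniform priors on $[\frac14,\frac34]$. It suffices to prove the claims with probabilities averaged over this prior. Let $\F$ be generated by the seed, all $x_i$, all $\xi_i$, and the relative positions of the responses within their thirds or halves. Then $\F$ is independent of $q$, and given $\F$ only the coins are unknown. Let $M_j$ and $m_j$ be the numbers of old and new coins for cell $j$. Let $X_j$ be the number of old successes, and let $\omega_j$ be the string of new outcomes. Given $\F$, the pairs $(X_j,\omega_j)$ are independent.

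\emph{Step 2: the counts cannot be recovered.} Put $w=c_1N/\sqrt{K(K+n)}$, where $c_1\le\bt$ is a small constant. We claim that any estimates $\tilde X_j$ computed from $\F$, the new coins and the $B$ bits satisfy
\begin{equation}\label{eq:claim}
\Pr\big(|\tilde X_j-X_j|\le w\text{ for at least }K/2\text{ cells}\big)\le0.1 .
\end{equation}

Let $f_\omega(u)$ be the probability of a string $\omega\in\{0,1\}^{m_j}$ when the success probability is $u$. A binomial probability with $M_j$ trials integrates to $1/(M_j+1)$ over $u\in[0,1]$. So, for every $k$,
\[
\Pr(X_j=k,\ \omega_j=\omega\mid\F)\le\frac{2}{M_j+1}\sup_{1/4\le u\le3/4}f_\omega(u).
\]
The sum of these suprema is the quantity studied by \citet{shtarkov1987}. The Cauchy--Schwarz inequality bounds $\sum_\omega|f'_\omega(u)|$ by the square root of the Fisher information $m_j/\{u(1-u)\}$. Hence
\[
\sum_\omega\sup_uf_\omega(u)\le1+\int_{1/4}^{3/4}\sum_\omega|f_\omega'(u)|\,du\le1+\sqrt{4m_j/3}\le2\sqrt{m_j+1}.
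\]
Fix a value of the $B$ bits, and consider the estimates computed with that value. They depend only on $\F$ and the new coins. Sum over the new coins and use independence. For any set $\Gamma$ of cells, the conditional probability that these estimates are within $w$ in every cell of $\Gamma$ is at most
\[
\prod_{j\in\Gamma}\pi_j,\qquad\pi_j=\frac{4(2w+1)\sqrt{m_j+1}}{M_j+1}.
\]

Each $M_j$ is binomial with mean $\mu\ge\bt N/(32pK)$. Call cell $j$ \emph{good} if $M_j\ge\mu/2$ and $m_j\le8n/K$. At most $K/8$ cells violate the second condition. By the Chebyshev and Markov inequalities, the probability that more than $K/8$ violate the first is at most $32/\mu\le0.05$.

For a good cell, $\pi_j\le C(2w+1)\sqrt{K(K+n)}/N$. Choose $c_1$ with $3Cc_1\le2^{-12}$, and then $N/K$ so large that $w\ge1$. Then $\pi_j\le2^{-12}$ for good cells. If at least $3K/4$ cells are good, the event in \eqref{eq:claim} requires accurate estimates in at least $K/4$ good cells. A union bound over bit strings and sets of cells bounds its probability by
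\[
0.05+2^B\,2^K\,2^{-3K}\le0.05+2^{-K}\le0.1 .
\]
This proves \eqref{eq:claim}.

\emph{Step 3: a typical event.} Let $\Omega\in\F$ be the event that all groups are nonempty and that the empirical distribution function of the $\xi_i$ in group 1 is within $\bt/64$ of the uniform one. For large $N$, $\Pr(\Omega)\ge0.9$. Let $\hat F$ be the empirical distribution function of the responses in group 1. Since $|y_i-\xi_i|\le\bt/(16K)$, on $\Omega$ we have, for \emph{every} outcome of the coins,
\begin{equation}\label{eq:typical}
\sup_{0\le t\le1}|\hat F(t)-t|\le\bt/32 .
\end{equation}

\emph{Step 4: expectiles.} Let $\bar y$ be the mean of $\hat F$, and put $\hat A(t)=\int|y-t|\,d\hat F(y)$. The first coordinate of $\hb_\theta$ is the unique solution $t$ of
\begin{equation}\label{eq:scalar}
\theta\hat A(t)=t-\bar y .
\end{equation}
By \eqref{eq:typical}, $|\bar y-\frac12|\le\bt/32$ and $\frac15\le\hat A\le1$ on $\Lambda$. So each $t\in\Lambda$ solves \eqref{eq:scalar} for a level $\theta\in[\bt/32,\bt]$.

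Consider two outcomes of the old coins, with $\F$ and the new coins held fixed, whose oracle curves are within $2\varepsilon$ of each other. Mark the second by a star. Taking $\theta=0$ gives $|\bar y-\bar y^*|\le2\varepsilon$. For $t\in\Lambda$ and its level $\theta$, the second solution $t^*$ satisfies $|t-t^*|\le2\varepsilon$. Since $\hat A^*$ is $1$-Lipschitz, \eqref{eq:scalar} gives
\[
|\hat A(t)-\hat A^*(t)|\le4\varepsilon/\theta+2\varepsilon\le C\varepsilon .
\]
The middle third of cell $j$ has length $\bt/(48K)$ and contains no response from group 1. There $\hat A$ is affine with slope $2\hat F-1$. The number of group 1 responses to its left is $X_j$ plus a quantity determined by $\F$ and the new coins. Comparing the two slopes gives $|X_j-X_j^*|\le C_2NK\varepsilon$ for all $j$, where $C_2$ depends only on $\bt$.

Put $\varepsilon=w/(C_2NK)$. Define $\tilde X$ from any outcome of the old coins whose oracle curve is within $\varepsilon$ of $\tb$, and put $\tilde X=0$ if there is none. On $\Omega\cap\{\dist(\tb,\hb)\le\varepsilon\}$, all the counts are then recovered to within $w$. By \eqref{eq:claim}, $\Pr\{\dist(\tb,\hb)\le\varepsilon\}\le0.2$. Since $K\le5B$, this proves (a).

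\emph{Step 5: quantiles.} Put $\varepsilon=w/(60N)$, which is less than half the width of a cell. Let $t_j$ be the midpoint of cell $j$. Write $\hat Q(\tau)$ and $\tilde Q(\tau)$ for the first coordinates of the oracle and of the estimator, where $|2\tau-1|\le\bt$. Define $\tilde F_j=\sup\{\tau:\tilde Q(\tau)\le t_j\}$, with value $0$ if the set is empty.

For any choice of sample quantiles, $\tau<\hat F(t)$ implies $\hat Q(\tau)\le t$, which in turn implies $\tau\le\hat F(t)$. By \eqref{eq:typical}, the numbers $\hat F(t_j\pm\varepsilon)$ lie in the interior of the range of levels. Hence, on $\Omega\cap\{\dist(\tb,\hb^{\rm Q})\le\varepsilon\}$,
\[
\hat F(t_j-\varepsilon)\le\tilde F_j\le\hat F(t_j+\varepsilon).
\]
The number of group 1 responses to the left of $t_j$ is $X_j$ plus a known quantity. So $\tilde F_j$ gives an estimate of $X_j$ whose error is at most the number of responses within $\varepsilon$ of $t_j$. That number has mean at most $3N\varepsilon=w/20$. By two applications of Markov's inequality, it is at most $w$ in at least half the cells with probability at least $0.9$. By \eqref{eq:claim}, $\Pr\{\dist(\tb,\hb^{\rm Q})\le\varepsilon\}\le0.3$. This proves (b).\hfill$\square$

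\subsection{Technical proofs of Theorem~\ref{T4} and Corollary~\ref{cor}}

If $C$ is large, the hypothesis $C\log^2N\le B\le N^{1/3}$ forces $N$ to be large. The lower bound then follows from Theorem~\ref{T3}(a).

For the upper bound, we run ReEC in finite precision. Let $k=\lceil3\log_2N\rceil$. Clip $y$ to $[-2^k,2^k]$, and round $y$ and the coordinates of $x$ towards zero to multiples of $2^{-k}$. The rounded observations $z^\flat=(x^\flat,y^\flat)$ satisfy (C1)--(C3) with $\lambda/2$ in place of $\lambda$. Moreover, $P|y-y^\flat|\le2^{1-k}$ and
\[
\|\psi_\theta(z^\flat,\beta)-\psi_\theta(z,\beta)\|\le2|y-y^\flat|+C2^{-k}(|y|+\|\beta\|).
\]
If the full sample is regular, then $\sup_\theta\|\hb_\theta\|\le CP_N|y|$, and the rounded Gram matrix has eigenvalues at least $\lambda/4$. By strong monotonicity, the distance between the two oracle curves, truncated at $1$, has expectation $O(N^{-3})$.

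Run ReEC on the rounded data, and round the pilot values towards zero to multiples of $2^{-k}$ as well. This adds $O(N^{-3})$ to each step of the recursion in Lemma~\ref{L2}, which is absorbed by the term $K^{-3/2}$. So Theorem~\ref{T2} still applies.

At each knot, store its index in $G$, its anchor, and the two sums of $x^\flat r$ and $x^\flat|r|$, where $r$ is the residual at the anchor. These sums are multiples of $2^{-3k}$ of size at most a power of $N$. Thus every stored number is held exactly in $O(\log N)$ bits.

Take $J=\lceil\log_2N\rceil$, and let $K$ be the largest power of two not exceeding $cB/\log^2N$. For suitable $c$ and $C$, the state fits in $B$ bits and $K\ge K_0$. We have $(K^3m)^{-1/2}\le C\{B^3(B+n_b)\}^{-1/2}\log^4N$. Since $K\le B\le N^{1/3}$, we also have $(Nm)^{-1/2}\le(K^3m)^{-1/2}$ and $N^{-1}\le C\{B^3(B+n_b)\}^{-1/2}$. Theorem~\ref{T2} now gives the upper bound of Theorem~\ref{T4}.

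For Corollary~\ref{cor}(a), definition \eqref{eq:s} gives $s_*^3\max(n_b,s_*)=N$. Hence $K^3m\ge N\log^3s_*$. After multiplication by $\sqrt N$, the bound of Theorem~\ref{T2} is at most
\[
C\Big\{\frac1{\sqrt{\log s_*}}+\frac{\log K}{\sqrt K}+\frac{\log^2N}{\sqrt N}+2^{-J/2}\Big\},
\]
which tends to zero.

For (b), suppose that $B=O(s_*)$ along a subsequence. Then $B^3(B+n_b)=O(N)$, $B=o(N)$, and eventually $n_b\le N/2$. By Theorem~\ref{T3}(a), $\sqrt N\dist(\tb,\hb)$ stays bounded away from zero with probability at least $1/2$ under suitable laws in $\cP$. This contradicts uniform oracle equivalence.

Part (c) follows in the same way from Theorem~\ref{T3}(b), because $B=O(\min\{N/n_b,N^{1/2}\})$ implies $B(B+n_b)=O(N)$.\hfill$\square$

\end{document}
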